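# Gain-scheduled static output feedback stabilization of LPV systems with bounded parameter rates is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that dissipativity-based conditions for linear gain-scheduled static output feedback cannot be improved to a terminating, necessary and sufficient test for continuous-time linear parameter-varying systems with bounded parameter rates. If the storage function and the supply rate are allowed to be polynomial in the parameter, strict QSR-dissipativity characterizes stabilizability under slow variation. That property is decidable for rational plants with one parameter. It is undecidable for two parameters, even for single-input plants with an affine state matrix and constant input and output matrices. For any prescribed positive, finite rate bound, we also construct polynomial plants with six states and nine parameters whose optimal $\mathcal L_2$-gain is either zero or infinite, and no algorithm can tell which. All parameters are measured, and discontinuous gains are allowed. In both families, the degree of a stabilizing rational gain has no computable bound.

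## I. Introduction

Static output feedback (SOF) stabilization of a linear time-invariant (LTI) plant is difficult but decidable, since it reduces to finitely many polynomial inequalities [3]. NP-hardness was first proved for gains with prescribed bounds [4] and recently for unconstrained gains [5]–[7]. The problem is also complete for the existential theory of the reals [8].

For a linear parameter-varying (LPV) plant, the unknown is a function $K(\rho)$ of a measured parameter. Classical gain scheduling stabilizes each frozen plant, interpolates the controllers, and relies on slow variation [9]. Stability-preserving interpolation is available for dynamic controllers [10], and rate bounds are usually exploited through parameter-dependent Lyapunov functions [11].

Dissipativity offers a route to static gains. Madeira [2] characterized SOF stabilizability of LTI plants by strict QSR-dissipativity. Viana, Madeira and Alves Lima [1] derived from this idea a non-iterative design of gain-scheduled SOF (GS-SOF) for rational LPV plants. Their linear matrix inequalities (LMIs) use a constant storage matrix and a polytopic supply rate, and they are only sufficient. It is natural to ask whether richer parameter dependence, together with rate bounds, can remove the conservatism while keeping the design finite.

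In this paper, we prove that it cannot, whatever method is used. The contributions are the following.

1. Existence of a GS-SOF that tolerates some positive rate of variation is undecidable for single-input affine plants with two parameters, the numbers of states and outputs being part of the input (Theorem 2). It is decidable for all rational plants with one parameter (Theorem 3).
2. For any prescribed positive, finite rate bound, no algorithm distinguishes optimal $\mathcal L_2$-gain zero from non-stabilizability. This holds for polynomial plants with six states, five inputs, five outputs and nine parameters (Theorem 4).
3. The required gain degree has no computable bound in either family. Neither has the inverse of the tolerable rate in the first family, nor the gain magnitude in the second (Corollary 1).

To our knowledge, the strongest earlier lower bounds for GS-SOF stabilization are those inherited from the decidable LTI problem. The undecidability results for switched linear systems in [12], [13] concern boundedness of the trajectories of a given system. Our results concern synthesis and have a gap: either some gain yields exponential decay, or every gain admits exponential growth. Unbounded rates are not covered.

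Three ideas come from earlier work. Topological obstructions to parameter-dependent feedback appear in pole shifting over rings [14]; see also [15] on the topology of sets of stabilizing gains. The undecidable problems that we use are due to Novikov and Boone [16] and to Čadek et al. [17]. Lemma 4 is a version of the frequency-separation construction of Löfberg [5].

Section II collects the preliminaries. Section III treats stabilization under slow variation, and Section IV treats $\mathcal L_2$-gain performance at a prescribed rate. Section V gives two examples, and Section VI concludes.

**Notation.** $\mathrm{He}\{M\}=M+M^\top$, and $\star$ denotes a symmetric block. The largest real part of an eigenvalue of $M$ is $\sigma(M)$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $e_j$ is a standard basis vector. A simplicial complex is identified with its underlying space.

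## II. Preliminaries

### A. LPV systems

Consider the plant

$$\dot x=A(\rho)x+B(\rho)u,\qquad y=C(\rho)x, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $\rho\in\Omega=[-1,1]^r$. The matrix entries are rational functions with rational coefficients, whose denominators do not vanish on $\Omega$.

For $0<\nu<\infty$, let $\mathcal P_\nu$ be the set of functions $\rho:[0,\infty)\to\Omega$ with $\|\rho(t)-\rho(t')\|_\infty\le\nu|t-t'|$. A *gain* is a bounded Borel map $K:\Omega\to\mathbb R^{m\times p}$. The control $u=K(\rho)y$ gives the closed-loop matrix $A_K=A+BKC$.

**Definition 1.** A gain is *$\nu$-stabilizing* if the closed loop is exponentially stable, uniformly over $\rho\in\mathcal P_\nu$. The plant is *slowly stabilizable* if it has a $\nu$-stabilizing gain for some $\nu>0$. It is *obstructed* if every continuous gain satisfies $\sigma(A_K(\rho))\ge1$ at some $\rho\in\Omega$.

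### B. Decision problems

We use Tarski's theorem: the truth of a quantified system of real polynomial equations and inequalities with algebraic coefficients is decidable [18]. The following problems are not decidable.

**Lemma 1** (Novikov–Boone [16]). *There is a finitely presented group for which no algorithm decides whether a given word represents the identity.*

**Lemma 2** ([17, Thm. 1.1(a)], with $k=2$). *No algorithm decides, given finite simplicial complexes $X_0\subseteq X$ with $\dim X=4$ and a simplicial map $f$ from $X_0$ to a fixed triangulated sphere $S^2$, whether $f$ extends continuously to $X$.*

### C. Interpolation of gains

The next lemma shows that discontinuities cannot help. Let $K_D$ be the continuous, cellwise multi-affine interpolant of $K$ on the grid $\Omega\cap D^{-1}\mathbb Z^r$.

**Lemma 3.** *Given a plant and rationals $\kappa,\nu,\varepsilon>0$ and $\mu\ge0$, one can compute an integer $D$ with the following property. Suppose that $\sup\|K\|\le\kappa$ and that all closed-loop solutions with $\rho\in\mathcal P_\nu$ satisfy $\limsup_{t\to\infty} t^{-1}\log|x(t)|\le-\mu$. Then $\sigma(A_{K_D}(\rho))\le-\mu+\varepsilon$ on $\Omega$.*

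*Proof.* Compute a number $L$ that bounds both the norm and the Lipschitz constant of $\rho\mapsto A(\rho)+B(\rho)K_0C(\rho)$, for every constant $K_0$ with $\|K_0\|\le\kappa$. Put $\tau=D^{-1/2}$. All implied constants below are computable from $L,\nu,\mu,n,r$.

Fix $\bar\rho$ in a cell with vertices $\rho^1,\dots,\rho^N$, where $N=2^r$. Let $\alpha_i$ be its interpolation weights and $\bar A=A_{K_D}(\bar\rho)$. Then

$$\Big\|\bar A-\sum_i\alpha_iA_K(\rho^i)\Big\|\le L\tau^2 .$$

Let the parameter visit the vertices cyclically. It rests at $\rho^i$ for a time $\alpha_i\tau$ and moves linearly to the next vertex in a time $\tau^2/\nu$. This trajectory belongs to $\mathcal P_\nu$ and has period $T=\tau+N\tau^2/\nu$. Its monodromy matrix is

$$I+\int_0^TA_K(\rho(t))\,dt+O(\tau^2)=I+\tau(\bar A+E),\qquad \|E\|=O(\tau).$$

By hypothesis, its spectral radius is at most $e^{-\mu T}\le e^{-\mu\tau}$. Hence

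$$\sigma(\bar A+E)\le(e^{-\mu\tau}-1)/\tau=-\mu+O(\tau).$$

If $s$ is an eigenvalue of $\bar A$, then $|\det(sI-\bar A-E)|\le\|E\|(2L+\|E\|)^{n-1}$. Thus $s$ lies within $O(\tau^{1/n})$ of an eigenvalue of $\bar A+E$. It suffices to take $D$ large. ∎

Taking $\mu=0$ and $\varepsilon=1/2$ explains Definition 1. For an obstructed plant, every gain and every $\nu>0$ admit a trajectory in $\mathcal P_\nu$ and a solution with a positive growth exponent.

### D. Dissipativity

Let $V=x^\top P(\rho)x$ with $P(\rho)\succ0$. Strict QSR-dissipativity at rate $\nu$, for the supply rate $y^\top Qy+2y^\top Su+u^\top Ru$, is expressed by

$$\begin{bmatrix}\mathrm{He}\{PA\}+\sum_j\psi_j\,\partial P/\partial\rho_j-C^\top QC&\star\\ B^\top P-S^\top C&-R\end{bmatrix}\prec0 \tag{2}$$

for all $\rho\in\Omega$ and $\|\psi\|_\infty\le\nu$. In [1], $P$ is constant, $Q$ and $S$ are polytopic, and the gain is $K=-R^{-1}S^\top$.

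## III. GS-SOF Stabilization

We first remove the conservatism of [1] for slow variation. The construction of the supply rate follows the LTI case [2].

**Theorem 1.** *The following statements are equivalent.*

1. *Plant (1) is slowly stabilizable.*
2. *Some continuous gain makes $A_K(\rho)$ Hurwitz for every $\rho\in\Omega$.*
3. *For some $\nu>0$, there are polynomial matrices $P(\rho)\succ0$, $Q(\rho)$, $S(\rho)$ and a constant $R\succ0$ that satisfy (2) and $Q-SR^{-1}S^\top\prec0$ on $\Omega$.*

*Under statement 3, the gain $K=-R^{-1}S^\top$ is $\nu$-stabilizing.*

*Proof.* Statement 1 implies statement 2 by Lemma 3, with $\mu>0$ small and $\varepsilon=\mu/2$.

Assume statement 2. By uniform approximation, $K$ may be taken polynomial. The solution of $\mathrm{He}\{PA_K\}=-4I$ is continuous and positive definite, so some polynomial $P\succ0$ satisfies $\mathrm{He}\{PA_K\}\preceq-3I$. For small $\nu$ and $\lambda\ge\max_\Omega\|PB\|^2$,

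$$\dot V\le-2|x|^2+2x^\top PB(u-Ky)\le-|x|^2+\lambda|u-Ky|^2 .$$

Take $R=(\lambda+1)I$, $S=-K^\top R$ and $Q=K^\top RK-\varepsilon I$, with $\varepsilon>0$ and $\varepsilon\max_\Omega\|C\|^2<1$. The supply rate equals $(\lambda+1)|u-Ky|^2-\varepsilon|y|^2$, and statement 3 follows.

Under statement 3, the control $u=-R^{-1}S^\top y$ makes the supply rate nonpositive. By (2) and compactness, $\dot V\le-c|x|^2$ for some $c>0$, which gives statement 1. ∎

A search over increasing degrees therefore finds a gain whenever one exists. We now show that this search has no valid stopping rule. The first step combines several stability requirements into one.

Call a monic polynomial in $s$ an *affine family* if its coefficients are affine functions, over $\mathbb Q$, of $(k,\rho)\in\mathbb R^p\times\Omega$. The next lemma adapts the method of [5]. We give a full proof because we need uniformity in $\rho$ and an instability margin.

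**Lemma 4.** *Let $q_1,\dots,q_J$ be affine families. Let $Z\subseteq[0,1]^p\times\Omega$ be compact and $W\subseteq\mathbb R^p\times\Omega$ be relatively open, both semialgebraic over $\mathbb Q$. Assume that all $q_j$ are Hurwitz on $Z$, and that at each point outside $W$ some $q_j$ has a root with positive real part. Then one can compute an affine family that is Hurwitz on $Z$ and has a root with real part at least $1$ at each point outside $W$.*

*Proof.* For $v=1,\dots,p$, let $b_v$ be the polynomial of degree less than $2p$ with $b_v(2v-1)=1$, $b_v(2v)=-1$, and $b_v=0$ at the other points of $\{1,\dots,2p\}$. Put

$$q_0(s)=(s+1)^{2p}+\eta\sum_vk_vb_v(s),$$

where the rational $\eta>0$ is so small that $q_0$ is Hurwitz for $k\in[0,1]^p$.

Let $d_j=\deg q_j$ and $g_j(s)=q_j(s)/s^{d_j}-1$. For a positive integer $\omega$, define

$$D_\omega(s)=\prod_{j=-J}^J(s-\mathrm ij\omega)^{d_{|j|}},\qquad a_\omega(s)=D_\omega(s)\Big[1+\sum_{j=-J}^Jg_{|j|}(s-\mathrm ij\omega)\Big].$$

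The terms with indices $\pm j$ are conjugate, so $a_\omega$ is an affine family.

First, consider large $k$. For some $\ell\in\{1,\dots,2p\}$ we have $q_0(\ell)=(\ell+1)^{2p}-\eta\|k\|_\infty$. Therefore, uniformly in $\rho$,

$$\frac{a_\omega(\ell)}{D_\omega(\ell)}\le4^p-\eta(2p)^{-2p}\|k\|_\infty+O\Big(\frac{1+\|k\|_\infty}{\omega}\Big).$$

Since $D_\omega(\ell)>0$, there is $\kappa\ge1$ such that $a_\omega(\ell)<0$ whenever $\|k\|_\infty>\kappa$ and $\omega$ exceeds a fixed threshold. The monic polynomial $a_\omega$ then has a real root greater than $1$.

Next, consider $\|k\|_\infty\le\kappa$. By compactness, there is a rational $\mu\in(0,1)$ with two properties. On $Z$, all roots of $q_0,\dots,q_J$ have real part at most $-2\mu$. At points outside $W$ with $\|k\|_\infty\le\kappa$, one of these roots has real part at least $2\mu$. Moreover,

$$s^{d_{|j|}}\,\frac{a_\omega(s+\mathrm ij\omega)}{D_\omega(s+\mathrm ij\omega)}=q_{|j|}(s)+O(1/\omega),$$

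uniformly for $\|k\|_\infty\le\kappa$, $\rho\in\Omega$ and bounded $s$. For large $\omega$, the left side equals $a_\omega(s+\mathrm ij\omega)$ times a holomorphic factor without zeros in that region.

Let $d=\max_jd_j$, and draw discs of radius $\mu/(2d)$ around the roots of $q_{|j|}$. On the boundary of their union, $|q_{|j|}|\ge(\mu/(2d))^d$. Each component of the union has diameter at most $\mu$. By Rouché's theorem, for large $\omega$ the roots of $q_{|j|}$, shifted by $\mathrm ij\omega$, are matched with roots of $a_\omega$ within distance $\mu$. Counting degrees shows that this accounts for all roots of $a_\omega$.

Thus, for large $\omega$, the polynomial $a_\omega$ is Hurwitz on $Z$ and has a root with real part at least $\mu$ everywhere outside $W$. Tarski's theorem decides these two properties, so a suitable triple $(\eta,\omega,\mu)$ can be found by enumeration. The required family is $\mu^{-\deg a_\omega}a_\omega(\mu s)$. ∎

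**Theorem 2.** *From a word in the group of Lemma 1, one can compute a plant (1) with $r=2$, $m=1$, $A$ affine in $\rho$, and $B,C$ constant, such that:*

1. *every frozen plant is stabilizable by SOF;*
2. *if the word represents the identity, the plant is slowly stabilizable;*
3. *otherwise, the plant is obstructed.*

*In particular, slow stabilizability is undecidable for this class, where $n$ and $p$ are part of the input.*

*Proof.* Add a generator to the presentation, and a relation equating it to the word. In the presentation complex, the new generator is an embedded circle $\Gamma$. It is contractible in the complex exactly when the word represents the identity.

Triangulate the complex with $\Gamma$ as a subcomplex, and subdivide barycentrically. Call the result $Y$, with vertices $1,\dots,p$. After subdivision, pairwise adjacent vertices always span a simplex. Also, a simplex with all its vertices in $\Gamma$ belongs to $\Gamma$, and $\Gamma$ has at least six vertices. We can therefore write

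$$Y=\Big\{k\in[0,1]^p:\ \sum_vk_v=1,\ \ k_vk_{v'}=0\text{ for every non-edge }\{v,v'\}\Big\}.$$

Choose $\Pi\in\mathbb Q^{2\times p}$ as follows. Its columns indexed by the vertices of $\Gamma$ are distinct points of $\partial\Omega$, in cyclic order, and include the four corners. Its other columns are zero. Then $\Pi$ maps $\Gamma$ homeomorphically onto $\partial\Omega$. Let $\iota:\partial\Omega\to\Gamma$ be the inverse.

*The plant.* Set $\tau=1/(8p)$ and $\delta=\tau^2/2$. Take the polynomials $s+\ell(k,\rho)$, where $\ell$ ranges over

$$k_v+\delta,\qquad \delta\pm\Big(1-\sum_vk_v\Big),\qquad 4(1\pm\rho_j)+\tfrac14\pm(\Pi k-\rho)_i, \tag{3}$$

for all vertices $v$, all $i,j\in\{1,2\}$ and all independent choices of signs. For each non-edge, also take

$$s^3+(2+k_v)s^2+(2-k_{v'})s+4+2k_v-2k_{v'}-\delta. \tag{4}$$

The product of the two middle coefficients of (4), minus the last one, is $\delta-k_vk_{v'}$.

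Let $Z$ be the set of $(k,\rho)\in Y\times\Omega$ with $\|\Pi k-\rho\|_\infty\le4(1-\|\rho\|_\infty)$. Let $W$ be defined by

$$\begin{gathered}k_v>-\tau,\qquad\Big|1-\sum_vk_v\Big|<\tau,\qquad k_vk_{v'}<\tau^2\ \text{ for non-edges},\\ \|\Pi k-\rho\|_\infty<4(1-\|\rho\|_\infty)+\tfrac12 .\end{gathered} \tag{5}$$

By the Routh–Hurwitz criterion, all the polynomials are Hurwitz on $Z$. If none has a root with positive real part, then the functions (3) and $\delta-k_vk_{v'}$ are nonnegative, so (5) holds. Lemma 4 thus gives an affine family

$$a(s;k,\rho)=a(s;0,\rho)-\sum_vk_vc_v(s)$$

of some degree $n$, where each $c_v$ has degree less than $n$ and does not depend on $\rho$.

Let $A(\rho)$ be the companion matrix of $a(s;0,\rho)$, let $B=e_n$, and let row $v$ of $C$ list the coefficients of $c_v$ in increasing degree. Then $A(\rho)+Bk^\top C$ has characteristic polynomial $a(s;k,\rho)$.

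*Statements 1 and 2.* For $\|\rho\|_\infty\ge1/2$, put $k(\rho)=\iota(\rho/\|\rho\|_\infty)$. Then $\|\Pi k-\rho\|_\infty=1-\|\rho\|_\infty$, so $(k(\rho),\rho)\in Z$. For $\|\rho\|_\infty\le1/2$, every $k\in Y$ satisfies $\|\Pi k-\rho\|_\infty\le3/2$, so again $(k,\rho)\in Z$. This proves statement 1.

If $\Gamma$ is contractible in $Y$, then $k(\rho)$ extends continuously over the inner square with values in $Y$. Theorem 1 gives statement 2.

*Statement 3.* Suppose that the plant is not obstructed. Then some continuous $k(\rho)$ satisfies (5) on all of $\Omega$. Put $k'_v=\max(k_v-\tau,0)$. By (5), the support of $k'$ contains no non-edge, and

$$\|k'-k\|_1\le p\tau=\tfrac18,\qquad\Big|1-\sum_vk'_v\Big|\le\tfrac14 .$$

Hence $\hat k=k'/\sum_vk'_v$ is a continuous map $\Omega\to Y$ with $\|\hat k-k\|_1\le3/8$. On $\partial\Omega$, the last inequality of (5) yields

$$\|\Pi\hat k(\rho)-\rho\|_\infty<\tfrac12+\tfrac38<1 .$$

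So $\Pi\hat k$ does not vanish on $\partial\Omega$ and has winding number one there.

For $\rho\in\partial\Omega$, set the coordinates of $\hat k(\rho)$ outside $\Gamma$ to zero and renormalize. This defines a loop $\tilde k:\partial\Omega\to\Gamma$. Since $\Pi\tilde k$ is a positive multiple of $\Pi\hat k$, the loop $\tilde k$ is homotopic to $\iota$. It is also homotopic to $\hat k|_{\partial\Omega}$, along segments within simplices of $Y$. The latter loop extends over $\Omega$. Therefore $\Gamma$ is contractible in $Y$, and the word represents the identity. ∎

**Remark 1.** Only the last row of $A$ depends on $\rho$. In the differential-algebraic representation used in [1], these plants need a single auxiliary variable, $n_\pi=1$.

**Remark 2.** For a constant $P$, the gains satisfying $\mathrm{He}\{P(A+BKC)\}\prec0$ at a given $\rho$ form a convex set. Pointwise solutions can then be joined by a partition of unity, so quadratic stabilizability is decidable by Tarski's theorem. Undecidability appears when the storage matrix may depend on $\rho$.

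The number of parameters in Theorem 2 cannot be reduced.

**Theorem 3.** *Slow stabilizability is decidable for rational plants with $r=1$ and arbitrary $n,m,p$.*

*Proof.* The set $U$ of pairs $(\rho,K)$ for which $A(\rho)+B(\rho)KC(\rho)$ is Hurwitz is semialgebraic and relatively open in $[-1,1]\times\mathbb R^{m\times p}$. By Hardt's triviality theorem [18], there are algebraic numbers $-1=t_0<\dots<t_N=1$ with the following property. Over each $I_j=(t_{j-1},t_j)$, the set $U$ is semialgebraically homeomorphic to a product $I_j\times F_j$, by a map that preserves $\rho$.

These data exist over the real algebraic numbers, so they can be found by enumeration and verified by Tarski's theorem. Closures and connected components of semialgebraic sets are also computable [18].

We claim that statement 2 of Theorem 1 is equivalent to the following finite condition. There are components $G_j$ of the part of $U$ over $t_j$, and components $E_j$ of the part over $I_j$, such that each closure $\overline{E_j}$ meets both $G_{j-1}$ and $G_j$.

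The graph of a continuous gain selects such components. Conversely, suppose that they exist, and take a point of $\overline{E_j}\cap G_j$. A small box around it lies in $U$. The part of this box over $I_j$ is connected and meets $E_j$, so it lies in $E_j$. Hence $\overline{E_j}\cap G_j$ is open and closed in $G_j$, and equals $G_j$. The same argument applies at $t_{j-1}$.

Choose points $(t_j,K_j)\in G_j$, and put $K(\rho)=K_j$ near $t_j$. Near both ends of $I_j$, this graph lies in $E_j$. In the trivialization, $E_j$ is the product of $I_j$ and a path-connected set. The two pieces can therefore be joined by a continuous graph in $E_j$. ∎

## IV. $\mathcal L_2$-gain Performance

In Theorem 2, the tolerated rate depends on the gain. We now prescribe the rate and fix all dimensions. For a square polynomial matrix $M(\rho)$, consider

$$\begin{cases}\dot x_1=x_2,\\ \dot x_2=2x_2+u_0+w,\\ \dot\xi=-\xi+M(\rho)\bar u,\\ y=(x_1,\xi),\qquad z=x_1,\end{cases} \tag{6}$$

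with control $u=(u_0,\bar u)$, disturbance $w$ and controlled output $z$.

Let $\gamma^*_\nu$ be the infimum of the numbers $\gamma$ for which some $\nu$-stabilizing gain ensures $\|z\|_2\le\gamma\|w\|_2$, for zero initial state and all $\rho\in\mathcal P_\nu$. We put $\gamma^*_\nu=\infty$ if no $\nu$-stabilizing gain exists.

The unstable part of (6) needs a dynamic compensator. A static gain must build it from a direction of $\xi$ that can be actuated, and this direction must vary continuously with $\rho$.

**Lemma 5.** *If some continuous vector function $b$ satisfies $M(\rho)b(\rho)\neq0$ throughout $\Omega$, then $\gamma^*_\nu=0$ for every $0<\nu<\infty$, and polynomial gains suffice. Otherwise, plant (6) is obstructed.*

*Proof.* Suppose first that no such $b$ exists. Given a continuous gain, let $b$ be its block from $x_1$ to $\bar u$. At a point where $Mb=0$, the closed-loop matrix is block triangular. Its $2\times2$ block for $(x_1,x_2)$ has trace $2$, and hence an eigenvalue with real part at least $1$.

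Now suppose that $b$ exists. Approximate it by a polynomial and divide by $|Mb|$. Then $b$ is smooth and $\theta=Mb$ is a unit vector. For $\lambda\ge1$, set

$$\eta=\theta^\top\xi,\qquad\chi=\xi-\theta\eta,\qquad\zeta=(\lambda x_1,\ x_2,\ \eta),$$

and apply the GS-SOF

$$u_0=-3\lambda^2x_1+\lambda\eta,\qquad\bar u=(8\lambda^2x_1-3\lambda\eta)\,b(\rho). \tag{7}$$

Since $\theta^\top\dot\theta=0$ and $\theta^\top\chi=0$, we obtain, almost everywhere,

$$\dot\zeta=\big(\lambda G+\mathrm{diag}(0,2,-1)\big)\zeta+e_2w+e_3\dot\theta^\top\chi,\qquad G=\begin{bmatrix}0&1&0\\-3&0&1\\8&0&-3\end{bmatrix},$$

$$\tfrac{d}{dt}|\chi|^2=-2|\chi|^2-2\eta\,\dot\theta^\top\chi .$$

The characteristic polynomial of $G$ is $(s+1)^3$. Let $P_0\succ0$ solve $\mathrm{He}\{P_0G\}=-I$, and put $V=\zeta^\top P_0\zeta+|\chi|^2$. For fixed $\lambda$, this is a uniformly positive definite quadratic form in the state.

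On $\mathcal P_\nu$, the derivative $\dot\theta$ is bounded independently of $\lambda$. Young's inequality therefore gives a constant $c$, also independent of $\lambda$, such that

$$\dot V\le-(\lambda-c)|\zeta|^2-|\chi|^2+w^2 .$$

Fix $\lambda\ge c+2$. Keeping the same $V$, every gain sufficiently close to (7) in the supremum norm satisfies

$$\dot V\le-|\zeta|^2-\tfrac12|\chi|^2+w^2 .$$

Such gains include polynomial ones, and they are $\nu$-stabilizing. Since $|\zeta|\ge\lambda|z|$, integration gives $\|z\|_2\le\lambda^{-1}\|w\|_2$. Finally, $\lambda$ can be taken arbitrarily large. ∎

**Theorem 4.** *From an instance $(X,X_0,f)$ of Lemma 2, one can compute a $4\times4$ polynomial matrix $M$ in nine variables, nonzero at every point of $\Omega$, with the following properties.*

1. *If $f$ extends to $X$, then plant (6) has $\gamma^*_\nu=0$ for every $0<\nu<\infty$.*
2. *Otherwise, plant (6) is obstructed, so $\gamma^*_\nu=\infty$ for every such $\nu$.*

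*Consequently, for each fixed $0<\nu<\infty$, no algorithm distinguishes $\gamma^*_\nu=0$ from $\gamma^*_\nu=\infty$ for polynomial plants with $n=6$, $m=p=5$ and $r=9$.*

*Proof.* By the homotopy extension property, extendability depends only on the homotopy class of $f$. We use this to normalize the instance in two ways.

First, subdivide a fixed number of times and compose with a fixed simplicial homotopy equivalence. We may then assume that the target is the boundary of a rational tetrahedron in $\mathbb R^3$ with the origin in its interior.

Second, we make $X_0$ connected. Add all vertices and edges of $X$ to $X_0$, and add every missing edge to both complexes. Send the new vertices of $X_0$ to arbitrary vertices of the tetrahedron. The map remains simplicial. As $S^2$ is simply connected, all extensions over these vertices and edges are homotopic, so the answer is unchanged.

*An algebraic model.* Number the vertices $1,\dots,N$. Place vertex $v$ at $\rho^v=(t,t^2,\dots,t^9)\in\Omega$, where $t=v/N$. Any ten of these points are affinely independent, and each simplex has at most five vertices. Thus $X$ is embedded in $\Omega$, and any two simplices satisfy

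$$\operatorname{aff}\Delta\cap\operatorname{aff}\Delta'=\operatorname{aff}(\Delta\cap\Delta'). \tag{8}$$

Let $d_\Delta(\rho)$ be the squared distance from $\rho$ to $\operatorname{aff}\Delta$. This is a quadratic polynomial with rational coefficients. With products taken over nonempty simplices, define

$$h=\prod_{\Delta\in X}d_\Delta,\qquad h_0=\prod_{\Delta\in X_0}d_\Delta,\qquad g_v=\prod_{\Delta\in X,\ v\notin\Delta}d_\Delta .$$

Let $\widehat X$ and $\widehat X_0\subseteq\widehat X$ be the zero sets of $h$ and $h_0$ in $\Omega$. By (8), each $\rho\in\widehat X$ has a smallest simplex $\Delta(\rho)$ whose affine hull contains it. Moreover, $g_v(\rho)>0$ exactly when $v\in\Delta(\rho)$. Hence

$$\pi(\rho)=\frac{\sum_vg_v(\rho)\rho^v}{\sum_vg_v(\rho)}$$

is a continuous map $\widehat X\to X$ that sends $\widehat X_0$ into $X_0$. For $\rho\in X_0$, both $\rho$ and $\pi(\rho)$ lie in $\Delta(\rho)$. So $\pi|_{X_0}$ is homotopic to the identity of $X_0$.

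Define the polynomial vector $F=\sum_vg_v\,f(v)\in\mathbb R^3$. On $\widehat X_0$, it is a positive multiple of $f\circ\pi$ and so does not vanish. Set

$$M=\mathrm{diag}\big(h,\ FF^\top+h_0I_3\big). \tag{9}$$

The second block is invertible outside $\widehat X_0$ and has rank one on $\widehat X_0$. In particular, $M$ never vanishes. By Lemma 5, it remains to show that $f$ extends if and only if $Mb$ is nowhere zero for some continuous $b$.

*Sufficiency.* Let $\bar f$ extend $f$. By Tietze's theorem, $\bar f\circ\pi$ extends from $\widehat X$ to a continuous $\varphi:\Omega\to\mathbb R^3$. Put $b=(1,\varphi)$. There are three cases.

- Outside $\widehat X$, the first entry of $Mb$ is $h\ne0$.
- On $\widehat X\setminus\widehat X_0$, the second block of (9) is invertible and $\varphi\ne0$.
- On $\widehat X_0$, we have $F^\top\varphi>0$, so $FF^\top\varphi\ne0$.

*Necessity.* Let $b=(b_0,\varphi)$ be continuous with $Mb\ne0$ everywhere. Since $h=0$ on $X$, the map $\varphi$ has no zero on $X$. On the connected set $X_0$, the function $F^\top\varphi$ has no zero. After changing the sign of $b$ if needed, it is positive there.

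On $X_0$, the segment from $\varphi$ to $F$ thus avoids the origin. So $\varphi|_{X_0}$ is homotopic in $\mathbb R^3\setminus\{0\}$ to $f\circ\pi$, and hence to $f$. Radial projection onto the boundary of the tetrahedron shows that $f$ is homotopic to a map that extends to $X$. Therefore $f$ extends. ∎

**Remark 3.** Since $M(\rho)\ne0$, each frozen plant of Theorem 4 is stabilizable by SOF. Moreover, one first-order LTI compensator stabilizes all these plants at every rate. It is given by $\bar u=0$, $\dot\eta=8\lambda^2x_1-3\lambda\eta$ and $u_0$ as in (7), with $\lambda$ large. The difficulty comes entirely from scheduling a static gain.

### A. Consequences for the optimization problem

Consider any terminating design procedure that reports success only when a $1$-stabilizing gain exists. The minimization of $\gamma$ in [1], solved exactly, is an example. Any such procedure fails on infinitely many plants of Theorem 4 with $\gamma^*_1=0$. Otherwise, a finite table of exceptions would turn it into an algorithm that contradicts Lemma 2.

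The controllers themselves also admit no computable bounds.

**Corollary 1.** *None of the following quantities is bounded, over the slowly stabilizable plants of the indicated family, by a computable function of the length of the plant description.*

1. *For the family of Theorem 2 or of Theorem 4: the least degree of a rational gain, with denominators nonvanishing on $\Omega$, that is $\nu$-stabilizing for some $\nu>0$.*
2. *For the family of Theorem 2: the least positive integer $N$ such that a $(1/N)$-stabilizing gain exists.*
3. *For the family of Theorem 4: the least positive integer $\kappa$ such that a $1$-stabilizing gain with $\sup\|K\|\le\kappa$ exists.*

*Proof.* Each plant in these families is either slowly stabilizable or obstructed. We show that any such bound would decide between the two cases.

Given a degree bound, Tarski's theorem decides whether some rational gain within that bound, with nonvanishing denominators, makes $A_K$ Hurwitz on $\Omega$. The answer is yes for the stabilizable plants and no for the obstructed ones. This proves statement 1.

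A bound in statement 2 or 3 provides computable $\kappa$ and $\nu$ such that every stabilizable plant has a $\nu$-stabilizing gain of norm at most $\kappa$. For statement 2, constant parameters are admissible, so every stabilizing gain satisfies (5). Its entries are then less than $2$ in absolute value, and $\kappa=2p$ suffices.

Compute $D$ from Lemma 3 with $\mu=0$ and $\varepsilon=1/2$. Tarski's theorem decides whether some grid values give $\sigma(A_{K_D})\le1/2$ on $\Omega$. Again the answer is yes for the stabilizable plants and no for the obstructed ones. ∎

Since $K=-R^{-1}S^\top$ with $R$ constant, statement 1 also rules out a computable bound on the degree of the supply rate in Theorem 1.

## V. Examples

Both examples use plant (6) with $\xi\in\mathbb R^2$ and can be checked by hand.

### A. Example 1

Let $r=2$ and

$$M(\rho)=\rho\rho^\top+(1-|\rho|^2)I_2 .$$

This matrix always has the eigenvalue $1$, so every frozen plant is stabilizable by SOF. On the unit circle, its range is spanned by $\rho$. A nowhere vanishing $Mb$ would have winding number one on that circle and no zero inside it, which is impossible.

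By Lemmas 5 and 3, no gain stabilizes this plant under any positive rate bound. This includes discontinuous look-up tables.

### B. Example 2

Let $r=1$ and

$$M(\rho)=\phi\phi^\top,\qquad\phi=\begin{bmatrix}1-\rho^2&2\rho\end{bmatrix}^\top .$$

The choice $b=\phi$ in Lemma 5 gives $\gamma^*_\nu=0$ for every finite $\nu>0$.

Suppose that a continuous gain had a constant quadratic Lyapunov function, and let $b$ be its block from $x_1$ to $\bar u$. Then $\phi^\top b$ never vanishes. As $\phi(\pm1)=(0,\pm2)$, the entries $b_2(-1)$ and $b_2(1)$ have opposite signs.

The frozen plants at $\rho=\pm1$ coincide, so every convex combination of $K(-1)$ and $K(1)$ satisfies the same Lyapunov inequality there. One such combination has $b_2=0$. It gives $Mb=0$ and an unstable closed loop, a contradiction. Thus the conditions of [1] are infeasible for this plant, for every representation and every value of their scalar $\beta$.

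## VI. Conclusion

Polynomial storage functions and supply rates make the dissipativity approach to linear GS-SOF necessary and sufficient under slow variation. The resulting problem is decidable with one parameter and undecidable with two, even for affine single-input plants. At any prescribed positive, finite rate bound, zero and infinite optimal $\mathcal L_2$-gain cannot be distinguished algorithmically for polynomial plants with six states and nine parameters. Every terminating sufficient test is therefore conservative on these classes.

We have not determined the least number of parameters for undecidability at a prescribed rate, and our constructions do not settle the case of unbounded rates.
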